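# Simulation relations and control architectures: a direct proof of a corrected characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In abstraction-based control, the relation between a plant and its abstraction determines how an abstract controller can be wired to the plant. Calbert, Girard and Jungers state that each of five types of simulation relation holds exactly when an interface with the matching architecture exists. We give a short proof of a corrected form of this equivalence, by comparing one step of the interface with the quantifiers that define the relation. No auxiliary system and no theorem on feedback refinement is used. As the original argument tacitly does, we take interfaces to be non-blocking and require memoryless concretization relations to cover the concrete successors. With these conventions, we obtain three claims as originally stated: the implication from relations to interfaces for all five types, the correctness of the concretized controller, and the converse for alternating simulation. For the other four types the stated converse is false, as we show with systems of at most three states. We prove it under one or two conditions on the interface per type. The canonical interfaces satisfy these conditions, and none of them can be dropped.

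*Key words:* abstraction; symbolic control; simulation relations; interfaces.

## 1 Introduction

Abstraction-based control solves a synthesis problem for a concrete system $\mathcal S_1$ in three steps. The system is replaced by a simpler model $\mathcal S_2$, a controller $\mathcal C_2$ is designed for that model, and $\mathcal C_2$ is *concretized* into a controller $\mathcal C_1$ for $\mathcal S_1$. The last step is justified by a relation between the states of the two systems.

The classical choice is the *alternating simulation relation* (ASR) (Alur et al. 1998, Tabuada 2009), for which $\mathcal C_1$ may have to run a copy of $\mathcal S_2$. With the *feedback refinement relation* (FRR) of Reissig et al. (2017), a quantizer placed in front of $\mathcal C_2$ suffices. The *memoryless concretization relation* (MCR) (Liu 2017, Calbert, Mattenet, Girard & Jungers 2024) also needs no additional memory, but lets the input depend on the concrete state.

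Calbert, Girard & Jungers (2024), cited below as CGJ, add the *predictive simulation relation* (PSR) and the *feedforward abstraction relation* (FAR). Building on Girard & Pappas (2009), they attach a type of *interface* to each of the five relations. Their main result (Theorem 4, Corollary 1) asserts that every relation yields an interface of its type, that every such interface with a "common quantization" property yields the relation, and that the concretized controller is correct. The proof builds an interfaced system, shows that it is in feedback refinement relation with $\mathcal S_2$, and transfers the conclusions back to $\mathcal S_1$. The claim about controllers relies on the refinement theorem of Reissig et al. (2017). This leads us to ask:

> *Can the correspondence be read directly from the formulas that define the relations?*

It can, but the statement must first be corrected, because **Theorem 4 of CGJ is false as printed**. We adopt two non-blocking conventions that its proof uses tacitly (Appendix A), and obtain the following.

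- The correctness of the concretized controller, the implication from relations to interfaces for all five types, and the converse for ASR hold as stated (Theorems 1 and 2).
- The converse fails for PSR, FAR, MCR and FRR (Section 4). The counterexamples are valid with or without the two conventions.
- The converse holds for these four types when common quantization is replaced by the conditions of Definition 7. The canonical interfaces satisfy them, so the equivalence is restored with no further restriction on the systems or the relation (Corollary 1).

None of these conditions can be dropped. For PSR, ours is the weakest possible condition on the quantizer alone.

The proofs use only the definitions. One argument covers the five forward implications, and the five converses follow from one inclusion.

The ingredients have precedents. Replacing existential quantifiers by maps that return witnesses is Skolemization, and CGJ already observe that the arguments of their interface maps follow the order of the quantifiers. The canonical interfaces are theirs, and inclusion (6) below appears in their appendix. The trajectory argument in Theorem 1 is the usual one; compare Reissig et al. (2017, Theorem V.4) and Calbert, Mattenet, Girard & Jungers (2024, Theorem 1).

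Statements and numbers attributed to CGJ refer to the revised arXiv text, which uses the term "interfaced system". We have not compared it with the journal version.

**Notation:** We write $[0;N[$ for the set of integers $0\le k<N$, where $1\le N\le\infty$. A relation $R\subseteq A\times B$ is also viewed as a set-valued map, with inverse $R^{-1}$ and images $R(\Omega)=\bigcup_{a\in\Omega}R(a)$. Two sequences are related if they have the same length and are related at every time. We write $F\equiv\Omega$ when the set-valued map $F$ has constant value $\Omega$.

## 2 Control framework

We recall the part of the framework of CGJ that the main result needs.

**Definition 1.** A *simple system* is a triple $\mathcal S=(\mathcal X,\mathcal U,F)$ with $F:\mathcal X\times\mathcal U\to2^{\mathcal X}$. The set of inputs *available* at $x$ is $\mathcal U_{\mathcal S}(x)=\{u\mid F(x,u)\ne\varnothing\}$. △

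**Definition 2.** A *controller* $\mathcal C$ for $\mathcal S$ consists of a set of states $\mathcal X_{\mathcal C}$, a set of internal variables $\mathcal V_{\mathcal C}$, and maps
$$F_{\mathcal C}:\mathcal X_{\mathcal C}\times\mathcal V_{\mathcal C}\to2^{\mathcal X_{\mathcal C}},\qquad H_{\mathcal C}:\mathcal X_{\mathcal C}\times\mathcal X\to2^{\mathcal U\times\mathcal V_{\mathcal C}}.$$
It is *feedback composable* (f.c.) with $\mathcal S$ if
$$(u,v)\in H_{\mathcal C}(c,x)\ \text{ and }\ F_{\mathcal C}(c,v)\ne\varnothing\quad\Longrightarrow\quad u\in\mathcal U_{\mathcal S}(x).\tag{1}$$
The set $\mathcal B_\times(\mathcal C\times\mathcal S)$ consists of the sequences $\boldsymbol x$, defined on some $[0;N[$, for which there are sequences $\boldsymbol u,\boldsymbol c,\boldsymbol v$ such that:

- $(u(k),v(k))\in H_{\mathcal C}(c(k),x(k))$ for $k<N$;
- $c(k+1)\in F_{\mathcal C}(c(k),v(k))$ and $x(k+1)\in F(x(k),u(k))$ for $k+1<N$;
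- if $N<\infty$, one of these two successor sets is empty at $k=N-1$. △

## 3 Characterization of simulation relations

### 3.1 Abstraction-based control

Throughout, $\mathcal S_i=(\mathcal X_i,\mathcal U_i,F_i)$, $i\in\{1,2\}$, are simple systems, which need not be finite or deterministic. Given $R\subseteq\mathcal X_1\times\mathcal X_2$, we call $R^{-1}(x_2)$ the *cell* of $x_2$. The aim of concretization is the *reproducibility* condition
$$\mathcal B_\times(\mathcal C_1\times\mathcal S_1)\subseteq R^{-1}\big(\mathcal B_\times(\mathcal C_2\times\mathcal S_2)\big).\tag{2}$$
When it holds and $\mathcal C_2$ confines the abstract trajectories to a set $\Sigma_2$, the controller $\mathcal C_1$ confines the concrete ones to $R^{-1}(\Sigma_2)$.

### 3.2 Key relations

In the next definition, the quantified variables have the ranges
$$x_1\in R^{-1}(x_2),\quad u_1\in\mathcal U_{\mathcal S_1}(x_1),\quad x_1^+\in F_1(x_1,u_1),\quad x_2^+\in F_2(x_2,u_2).$$

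**Definition 3** (CGJ, Definitions 7–11). We write $\mathcal S_1\preceq_R^{\mathrm T}\mathcal S_2$ if the formula of type $\mathrm T$ below holds for all $x_2\in\mathcal X_2$ and $u_2\in\mathcal U_{\mathcal S_2}(x_2)$:
$$
\begin{array}{lll}
\mathrm{ASR}:&\forall x_1\ \exists u_1\ \forall x_1^+\ \exists x_2^+:&(x_1^+,x_2^+)\in R;\\
\mathrm{PSR}:&\forall x_1\ \exists u_1\ \exists x_2^+\ \forall x_1^+:&(x_1^+,x_2^+)\in R;\\
\mathrm{FAR}:&\exists x_2^+\ \forall x_1\ \exists u_1\ \forall x_1^+:&(x_1^+,x_2^+)\in R;\\
\mathrm{MCR}:&\forall x_1\ \exists u_1\ \forall x_1^+:&\varnothing\ne R(x_1^+)\subseteq F_2(x_2,u_2);\\
\mathrm{FRR}:&\forall x_1\ \exists u_1{=}u_2\ \forall x_1^+:&\varnothing\ne R(x_1^+)\subseteq F_2(x_2,u_2).
\end{array}
$$
For FRR, it is understood that $\mathcal U_2\subseteq\mathcal U_1$. △

The clause $R(x_1^+)\ne\varnothing$ in MCR is the first of our two conventions. It is automatic when the cells cover $\mathcal X_1$.

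A *witness* of an existential quantifier is a value in its range that makes the rest of the formula true, given the values of the earlier variables.

### 3.3 Main results

An interface keeps a state $z_1\in\mathcal Z_1$. A set-valued map $h_1$ produces the concrete input, a set-valued map $h_2$ updates $z_1$, and a *quantizer* $\widetilde R\subseteq(\mathcal X_1\times\mathcal Z_1)\times\mathcal X_2$ reports an abstract state to the controller. The *projection* of $\widetilde R$ is the relation $R$ given by
$$R(x_1)=\bigcup_{z_1\in\mathcal Z_1}\widetilde R(x_1,z_1).\tag{3}$$

**Definition 4** (CGJ, Definitions 12 and 15). A *step* of type $\mathrm T$ from $(x_1,z_1,u_2)$ makes the following three choices, from left to right:
$$
\begin{array}{llll}
\mathrm{ASR}:&u_1\in h_1(z_1,u_2,x_1),&x_1^+\in F_1(x_1,u_1),&z_1^+\in h_2(z_1,u_2,x_1^+);\\
\mathrm{PSR}:&u_1\in h_1(z_1,u_2,x_1),&z_1^+\in h_2(z_1,u_2,x_1,u_1),&x_1^+\in F_1(x_1,u_1);\\
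\mathrm{FAR}:&z_1^+\in h_2(z_1,u_2),&u_1\in h_1(z_1,u_2,x_1,z_1^+),&x_1^+\in F_1(x_1,u_1);\\
\mathrm{MCR}:&u_1\in h_1(z_1,u_2,x_1),&x_1^+\in F_1(x_1,u_1),&z_1^+\in h_2(x_1^+);\\
\mathrm{FRR}:&u_1\in h_1(u_2),&x_1^+\in F_1(x_1,u_1),&z_1^+\in h_2(x_1^+).
\end{array}
$$
Any resulting pair $(x_1^+,z_1^+)$ is an *outcome*. The tuple $(\mathcal Z_1,h_1,h_2,\widetilde R)$ is an *interface of type* $\mathrm T$ if, whenever $x_2\in\widetilde R(x_1,z_1)$ and $u_2\in\mathcal U_{\mathcal S_2}(x_2)$, no sequence of choices meets an empty set and every outcome satisfies
$$\varnothing\ne\widetilde R(x_1^+,z_1^+)\subseteq F_2(x_2,u_2).\tag{4}$$
△

The non-emptiness requirements in this definition are our second convention.

**Definition 5.** Consider an interface and a controller $\mathcal C_2$ f.c. with $\mathcal S_2$. A *run* consists of sequences $\boldsymbol x_1,\boldsymbol z_1,\boldsymbol x_2,\boldsymbol u_2,\boldsymbol c,\boldsymbol v$ on $[0;N[$ such that:

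- for $k<N$, we have $x_2(k)\in\widetilde R(x_1(k),z_1(k))$ and $(u_2(k),v(k))\in H_{\mathcal C_2}(c(k),x_2(k))$;
- for $k+1<N$, we have $c(k+1)\in F_{\mathcal C_2}(c(k),v(k))$, and $(x_1(k+1),z_1(k+1))$ is an outcome of the step from $(x_1(k),z_1(k),u_2(k))$;
- if $N<\infty$, then at $k=N-1$ either $F_{\mathcal C_2}(c(k),v(k))=\varnothing$ or the step has no outcome.

A *concretized controller* is any $\mathcal C_1$ for which $\mathcal B_\times(\mathcal C_1\times\mathcal S_1)$ is the set of components $\boldsymbol x_1$ of runs. △

This is Definition 14 of CGJ, with the initial and terminal conditions implicit in their Lemma 1 written out.

**Theorem 1.** *For every interface in the sense of Definition 4 and every $\mathcal C_2$ f.c. with $\mathcal S_2$, the component $\boldsymbol x_2$ of every run belongs to $\mathcal B_\times(\mathcal C_2\times\mathcal S_2)$. Consequently, every concretized controller satisfies (2), with $R$ given by (3).*

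**Proof.** Suppose that $F_{\mathcal C_2}(c(k),v(k))\ne\varnothing$. Then $u_2(k)$ is available at $x_2(k)$ by (1), so the step at time $k$ has an outcome, and all its outcomes satisfy (4).

The supposition holds whenever $k+1<N$, which gives $x_2(k+1)\in F_2(x_2(k),u_2(k))$. If $N<\infty$, it must fail at $k=N-1$, by the last condition on runs. Hence $\boldsymbol x_2\in\mathcal B_\times(\mathcal C_2\times\mathcal S_2)$. Finally, $x_2(k)\in R(x_1(k))$ for all $k<N$ by (3). ■

We now associate a tuple with a given relation, by letting $z_1$ and $z_1^+$ play the roles of $x_2$ and $x_2^+$.

**Definition 6** (CGJ, Definition 16). The *canonical tuple* of type $\mathrm T$ for $R$ has $\mathcal Z_1=\mathcal X_2$ and
$$\widetilde R(x_1,z_1)=\{z_1\}\cap R(x_1).\tag{5}$$
The map $h_1$ returns the witnesses of $\exists u_1$ in the formula of $\mathrm T$; for FRR, it is $h_1(u_2)=\{u_2\}$. For ASR, PSR and FAR, the map $h_2$ returns the witnesses of $\exists x_2^+$. For MCR and FRR, $h_2(x_1^+)=R(x_1^+)$. △

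The *common quantization assumption* (CGJ, Definition 17) requires that, for each $z_1$, any two non-empty sets $\widetilde R(x_1,z_1)$ and $\widetilde R(x_1',z_1)$ intersect. We replace it with the following.

**Definition 7.** Let $R$ be the projection (3), and consider these conditions.

- **(C1)** For every $z_1$ and every non-empty $\Omega\subseteq\mathcal X_1$ on which $\widetilde R(\cdot,z_1)$ has non-empty values, some $x_2\in\widetilde R(\Omega\times\{z_1\})$ satisfies $\Omega\subseteq R^{-1}(x_2)$.
- **(C2)** For every $x_2$ with a non-empty cell, there is a $z_1$ such that $x_2\in\widetilde R(x_1,z_1)$ for all $x_1\in R^{-1}(x_2)$.
- **(C3)** $R(x_1)=\bigcup_{z_1\in h_2(x_1)}\widetilde R(x_1,z_1)$ for all $x_1$.
- **(C4)** $u_2\in h_1(u_2)$ for all $u_2$.

An interface is *admissible* if it satisfies the conditions listed under its type:

| ASR | PSR | FAR | MCR | FRR |
|---|---|---|---|---|
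| none | (C1) | (C1), (C2) | (C3) | (C3), (C4) |

△

In particular, (C1) holds if, for each $z_1$, *all* the non-empty sets $\widetilde R(x_1,z_1)$ share a point. It therefore follows from common quantization when these sets are singletons.

**Theorem 2.** *Let $\mathrm T\in\{\mathrm{ASR},\mathrm{PSR},\mathrm{FAR},\mathrm{MCR},\mathrm{FRR}\}$, with relations and interfaces as in Definitions 3 and 4.*

1. *If $\mathcal S_1\preceq_R^{\mathrm T}\mathcal S_2$, then the canonical tuple is an admissible interface of type $\mathrm T$. It has projection $R$ and satisfies the common quantization assumption.*
2. *The projection $R$ of any interface of type $\mathrm T$ satisfies $\mathcal S_1\preceq_R^{\mathrm{ASR}}\mathcal S_2$. If the interface is admissible, then $\mathcal S_1\preceq_R^{\mathrm T}\mathcal S_2$.*

**Proof.** Fix $x_2\in\mathcal X_2$ and $u_2\in\mathcal U_{\mathcal S_2}(x_2)$.

*Part 1.* By (5), $x_2\in\widetilde R(x_1,z_1)$ means that $z_1=x_2$ and $x_1\in R^{-1}(x_2)$. A step then reads the formula of $\mathrm T$ from left to right. It gives each universal variable a value in its range and each existential variable a witness, so the unread part of the formula stays true.

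Hence every set of witnesses that it meets is non-empty. So is $F_1(x_1,u_1)$, because $u_1$ is available. For MCR and FRR, the end of the formula says that $h_2(x_1^+)$ is a non-empty subset of $F_2(x_2,u_2)$. In all five cases the step ends with $z_1^+\in F_2(x_2,u_2)\cap R(x_1^+)$, which by (5) is (4).

The remaining claims are read from (5). The projection is $R$, and every non-empty $\widetilde R(x_1,z_1)$ equals $\{z_1\}$, which gives common quantization. Conditions (C1) and (C2) hold by taking the abstract state and the interface state equal. Where required, (C3) and (C4) hold by the choice of $h_2$ and $h_1$.

*Part 2.* Given $x_1\in R^{-1}(x_2)$, use (3) to pick $z_1$ with $x_2\in\widetilde R(x_1,z_1)$. Start a step from $(x_1,z_1,u_2)$, and make the choices that precede $x_1^+$ arbitrarily. This produces an available input $u_1$, which will be our witness. Every $x_1^+\in F_1(x_1,u_1)$ extends to an outcome, and by (3) and (4) every outcome satisfies
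$$\varnothing\ne\widetilde R(x_1^+,z_1^+)\subseteq F_2(x_2,u_2)\cap R(x_1^+).\tag{6}$$
This proves the formula of ASR.

For MCR, (C3) expresses $R(x_1^+)$ as the union of the sets $\widetilde R(x_1^+,z_1^+)$ over $z_1^+\in h_2(x_1^+)$. Thus (6) gives $\varnothing\ne R(x_1^+)\subseteq F_2(x_2,u_2)$. For FRR, (C4) lets us do the same with $u_1=u_2$.

For PSR and FAR, $z_1^+$ was chosen before $x_1^+$. By (6), the set
$$\Omega=\{x\in\mathcal X_1\mid\varnothing\ne\widetilde R(x,z_1^+)\subseteq F_2(x_2,u_2)\}$$
contains the non-empty set $F_1(x_1,u_1)$. By (C1), it lies in the cell of some $x_2^+\in F_2(x_2,u_2)$. This proves the formula of PSR.

For FAR, if $R^{-1}(x_2)$ is empty, any $x_2^+\in F_2(x_2,u_2)$ is a witness. Otherwise (C2) lets us use the same $z_1$ for all $x_1\in R^{-1}(x_2)$. We can then use the same $z_1^+\in h_2(z_1,u_2)$, hence the same $\Omega$ and the same $x_2^+$. ■

The empty relation has all five types, so the equivalence is informative only for a prescribed $R$. We state it in that form.

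**Corollary 1.** *For each of the five types $\mathrm T$ and each $R\subseteq\mathcal X_1\times\mathcal X_2$, the following are equivalent:*

1. *$\mathcal S_1\preceq_R^{\mathrm T}\mathcal S_2$ in the sense of Definition 3;*
2. *there is an admissible interface of type $\mathrm T$ with projection $R$.*

*When they hold, the canonical tuple is such an interface. For every $\mathcal C_2$ f.c. with $\mathcal S_2$, each concretized controller associated with it satisfies (2).*

**Proof.** Combine Theorems 1 and 2. ■

**Remark 1.** Condition (C3) can be avoided by shrinking the relation. Given an interface of type MCR or FRR, redefine $\widetilde R(x_1,z_1)$ to be empty whenever $z_1\notin h_2(x_1)$. This only removes starting points and leaves $\widetilde R$ unchanged at every outcome, so the result is an interface satisfying (C3). By Theorem 2, the relation
$$R^\circ(x_1)=\bigcup_{z_1\in h_2(x_1)}\widetilde R(x_1,z_1)$$
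is always an MCR, and it is an FRR if the interface has type FRR and satisfies (C4). △

## 4 Counterexamples

Theorem 4(2) of CGJ asserts that the projection of an interface of type $\mathrm T$ has type $\mathrm T$ under common quantization alone. Each example below satisfies that assumption and refutes the conclusion. Each also violates exactly one of the conditions that Definition 7 imposes on its type, so none of them can be dropped. Unless stated otherwise, $\mathcal U_1=\mathcal U_2=\{0\}$ and $h_1\equiv\{0\}$.

### 4.1 Predictive architecture

The original proof passes from pairwise intersections to the intersection of a whole family. The next proposition identifies exactly what is needed instead.

**Proposition 1.** *Fix $\widetilde R\subseteq(\mathcal X_1\times\mathcal Z_1)\times\mathcal X_2$ with projection $R$. Then (C1) holds if and only if $\mathcal S_1\preceq_R^{\mathrm{PSR}}\mathcal S_2$ for all simple systems on $\mathcal X_1$ and $\mathcal X_2$ that admit an interface of type PSR with quantizer $\widetilde R$.*

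**Proof.** Theorem 2 gives one direction. Suppose that (C1) fails for $z_1$ and $\Omega$, and set
$$F_1\equiv\Omega,\qquad F_2\equiv\widetilde R(\Omega\times\{z_1\}),\qquad h_2\equiv\{z_1\}.$$
These sets are non-empty and every outcome satisfies (4). Since $h_1$ and $h_2$ are constant, we obtain an interface of every type. As $R\ne\varnothing$, the formula of PSR requires some $x_2^+\in\widetilde R(\Omega\times\{z_1\})$ whose cell contains $\Omega$. There is none. ■

**Example 1** (PSR and FAR without (C1)). Let $\mathcal X_1=\mathcal X_2=\{1,2,3\}$ and $\mathcal Z_1=\{0\}$. Set
$$F_1\equiv\{1,2,3\},\quad F_2\equiv\{1,2,3\},\quad h_2\equiv\{0\},\quad\widetilde R(i,0)=\{1,2,3\}\setminus\{i\}.$$
This is an interface of types PSR and FAR. The three sets $\widetilde R(i,0)$ meet pairwise, and (C2) holds because $\mathcal Z_1$ is a singleton. No cell contains all three concrete successors, so $R$ is neither a PSR nor a FAR. △

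### 4.2 Feedforward architecture

For FAR, the original proof also selects $z_1$ after $x_1$. The resulting $x_2^+$ may then depend on $x_1$, because the interface can store the concrete state.

**Example 2** (FAR without (C2)). Let $\mathcal X_1=\mathcal Z_1=\{1,2,3\}$ and $\mathcal X_2=\{a,b\}$, with cells $R^{-1}(a)=\{1,2\}$ and $R^{-1}(b)=\{3\}$. Set
$$F_1(1,0)=\{1\},\quad F_1(2,0)=F_1(3,0)=\{3\},\quad F_2\equiv\{a,b\},\quad h_2(z_1,0)=F_1(z_1,0).$$
Let $\widetilde R(x_1,z_1)$ be $R(x_1)$ if $z_1=x_1$, and empty otherwise. Steps preserve the equality $z_1=x_1$, so this is an interface of type FAR.

For each $z_1$, only one set $\widetilde R(x_1,z_1)$ is non-empty, so common quantization and (C1) hold. However, the cell of $a$ is mapped onto $\{1,3\}$, which lies in neither cell. Hence $R$ is not a FAR. △

### 4.3 Memoryless architectures

For MCR, the original proof treats (C3) as a consequence of (3). In fact, $h_2$ may select only some of the cells that contain a state.

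**Example 3** (MCR and FRR without (C3)). Let $\mathcal X_1=\{0\}$, $\mathcal X_2=\mathcal Z_1=\{a,b\}$ and $R(0)=\{a,b\}$, with $\widetilde R$ as in (5). Set
$$F_1\equiv\{0\},\qquad F_2\equiv\{a\},\qquad h_2\equiv\{a\}.$$
The only outcome is $(0,a)$, and $\widetilde R(0,a)=\{a\}$. This is therefore an interface of types MCR and FRR, and it satisfies (C4). Since $R(0)\not\subseteq\{a\}$, the relation $R$ is neither an MCR nor an FRR. △

If we take $F_2\equiv\{a,b\}$ instead, then $R$ is both an MCR and an FRR, and its canonical quantizer is the same $\widetilde R$. For these two types, no assumption on $\widetilde R$ alone can therefore make both parts of the original theorem true.

The original proof has no case for FRR, where a further obstruction arises: the map $h_1$ may rename the inputs.

**Example 4** (FRR without (C4)). Let all state and input sets, including $\mathcal Z_1$, be $\{0,1\}$. Let $R$ be the identity, with $\widetilde R$ as in (5). Set
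$$F_1(x,u)=\{u\},\qquad F_2(x,u)=h_1(u)=\{1-u\},\qquad h_2(x)=\{x\}.$$
Every step ends with $x_1^+=z_1^+=1-u_2$, so this is an interface of type FRR, and it satisfies (C3). But $R(F_1(x,u))=\{u\}\not\subseteq F_2(x,u)$, so $R$ is not an FRR. △

## 5 Conclusion

The canonical interface of a simulation relation returns the witnesses of the formula that defines it. Conversely, the choices of any non-blocking interface witness an alternating simulation relation.

The four finer types need further conditions. Conditions (C1) and (C2) ensure that passing between interface states and abstract states introduces no forbidden dependence on the concrete state. Conditions (C3) and (C4) ensure that the interface allows every quantization and the unchanged abstract input. With these conditions and the two non-blocking conventions, the characterization proposed by CGJ holds for all five types.

We have shown that (C1) is the weakest condition on the quantizer that gives the converse for PSR. We have not determined the weakest such condition for FAR.

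## A The non-blocking conventions

**Interfaces.** The text of CGJ allows three readings of this notion.

1. Their Definition 12 asks only for the inclusion in (4). The map $h_1\equiv\varnothing$ satisfies it for any two systems.
2. The proof of their Theorem 3 also requires that an outcome exist and that $\widetilde R$ be non-empty at every outcome. This says that the interfaced system is in feedback refinement relation with $\mathcal S_2$.
3. The proof of their Theorem 4 further uses that every input returned by $h_1$ is available, and that the step can be completed for every concrete successor. Definition 4 formalizes this reading.

Definition 4 implies the first two readings. Hence the interfaces of Theorem 2(1) and of Section 4 are interfaces under all three. Under either of the first two readings, the converse fails even for ASR.

**Example 5.** Let $\mathcal X_1=\{0,1\}$, $\mathcal X_2=\mathcal Z_1=\{a\}$, $\mathcal U_1=\mathcal U_2=\{0\}$ and $R=\{(0,a)\}$, with $\widetilde R$ as in (5). Set
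$$F_1\equiv\{0,1\},\quad F_2\equiv\{a\},\quad h_1\equiv\{0\},\quad h_2(z_1,u_2,x_1^+)=R(x_1^+).$$
Every step has exactly one outcome, namely $(0,a)$, and it satisfies (4). The first two readings and common quantization therefore hold. Yet $R$ is not an ASR, because the successor $1$ lies in no cell. △

**Memoryless concretization relations.** Definition 11 of CGJ omits the clause $R(x_1^+)\ne\varnothing$. Their proof of Theorem 4 treats the clause as part of the definition, and their Proposition 1, which asserts that every MCR is an ASR, needs it. Without the clause, the relation of Example 5 would be an MCR. By Theorem 2(2), it is not the projection of any non-blocking interface.

If their Definitions 11 and 12 are both read literally, the forward implication for MCR still holds. Every outcome of the canonical tuple satisfies $\widetilde R(x_1^+,z_1^+)\subseteq R(x_1^+)\subseteq F_2(x_2,u_2)$, by (5) and the choice of $u_1$.
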